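# Heavy-tailed Low-rank Matrix Estimation in Every Schatten Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage algorithms for low-rank matrix bandits first estimate a $d\times d$ matrix of rank $r$ from randomly sampled arms. When the noise has only a finite $(1+\delta)$ moment with $\delta\in(0,1)$, Kang, Hsieh and Lee bound the Frobenius error from $n$ samples by $\sqrt r\,(d/n)^{\delta/(1+\delta)}$. We ask how the unavoidable error is spread over its singular values. We show that the minimax error in the Schatten-$s$ norm is, up to constants,
$$r^{(1/s-1/s_*)_+}\,(d/n)^{\frac{\delta}{1+\delta}},\qquad s_*=\frac{2(1+\delta)}{1-\delta}.$$
The rank therefore disappears at a finite exponent $s_*$, which does not happen under Gaussian noise. Under a polynomial tail bound we obtain the minimax error in every unitarily invariant norm. One polynomial-time estimator attains all of these rates. In contrast, nuclear norm penalized Huber regression loses a power of $r$ for every $2<s<\infty$, however it is tuned. We also determine how much of the matrix must fall outside the estimated subspaces. For a strong signal, this amount is independent of the rank exactly when $\delta\le 1/3$.

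## 1 Introduction

In a low-rank matrix bandit, pulling an arm $X$ returns $\langle X,\Theta^*\rangle$ plus noise, where $\Theta^*$ has small rank. A standard approach samples arms at random, estimates the row and column spaces of $\Theta^*$, and then runs a linear bandit algorithm that suppresses the remaining directions [2, 3]. The LOTUS algorithm of Kang, Hsieh and Lee [1] extends this approach to noise with infinite variance.

Their analysis starts from a Frobenius norm bound for a penalized Huber estimator, but the algorithm uses other features of the error. Its rank rule compares individual singular values with thresholds. Its regret depends on the *leakage*
$$S_\perp=\|\widehat U_\perp^\top\Theta^*\widehat V_\perp\|_F,$$
the part of $\Theta^*$ missed by both estimated subspaces. As we will see, the leakage is controlled by the Schatten-4 norm of the error.

Under Gaussian noise these distinctions matter little, since the worst-case error has about $r$ singular values of the same size. This raises a question: *what does the spectrum of the estimation error look like when the variance is infinite?*

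We find that it follows a power law. With $\omega\asymp(d/n)^{\delta/(1+\delta)}$, the $j$-th singular value of the error can be made of order $\omega j^{-1/s_*}$ for all $j$ at once, and this profile is optimal in every unitarily invariant norm under a tail bound. The table lists the rates under the moment assumption of [1]. In the last row, $\kappa\ge\omega$ is a lower bound on the $r$-th singular value of $\Theta^*$.

| Loss | Bound implied by [1] | Minimax rate |
|---|---|---|
| Frobenius norm | $r^{1/2}\omega$ | $r^{\delta/(1+\delta)}\omega$ |
| Operator norm | $r^{1/2}\omega$ | $\omega$ |
| Schatten-$s$ norm | $r^{\max(1/s,1/2)}\omega$ | $r^{(1/s-1/s_*)_+}\omega$ |
| Leakage | $r\omega^2\sigma_1(\Theta^*)/\kappa^2$ | $r^{(3\delta-1)_+/(2+2\delta)}\omega^2/\kappa$ |

Our contributions are as follows. (1) We introduce an estimator that groups residuals by magnitude and lets a group of $m$ residuals contribute a matrix of rank at most $m/d$. It attains Schatten-$s_*$ error $O(\omega)$ from $n\gtrsim rd$ samples without knowing $r$, $\delta$ or the noise scale. (2) We deduce the rates above and improve the rank-agnostic regret bound of [1]. (3) We prove that the estimation rates are optimal, with no logarithmic gap, for every admissible sampling distribution. (4) We give an instance on which the Huber estimator is suboptimal for all values of its two tuning parameters.

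**Notations:** The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $\|A\|_s$ is their $\ell_s$ norm. The cases $s=1,2,\infty$ are written $\|A\|_{\rm nuc}$, $\|A\|_F$ and $\|A\|_{\rm op}$. We write $[A]_k$ for the SVD of $A$ truncated to rank $k$, with $[A]_0=0$ and $[A]_k=A$ for $k\ge d$. Throughout,
$$p=1+\delta,\qquad \alpha=\frac\delta p,\qquad \gamma=\frac{1-\delta}2,\qquad s_*=\frac p\gamma,\qquad\text{so that}\quad \frac1{s_*}=\frac12-\alpha .$$
Constants $C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\delta$ and the constant $K$ of Assumption 3.1.

## 2 Related Work

**Low-rank and Heavy-tailed Bandits.** The two-stage method is due to [2] and was extended in [3]. Heavy-tailed bandits were studied in [4], and improved dimension dependence for linear rewards was obtained in [5]. The paper [1] combines the two settings. The recent work [6] obtains rank-agnostic estimates by thresholding a robust matrix average, under finite second moments.

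**Regression without a Variance.** For a parameter with $m$ coordinates, the Euclidean rate is $(m/n)^\alpha$. See [7] for Huber regression and [8] for mean estimation. The closest work to ours besides [1] is [9], which proves matching bounds for regression and adapts to the unknown moment and scale. Our rate for $s=2$ and $r=d$ is thus known. Like [9], we start from a least absolute deviations fit and process the residuals, and our lower bounds use rare large responses, as in [4, 9]. Each pruning step of [9] uses one threshold. The new step here is to treat all magnitudes at once, each with its own rank.

**Matrix Recovery.** Robust trace regression with finite variance is studied in [10, 11, 12]. The infinite-variance estimators of [1, 13] use one Huber threshold. Minimax rates in unitarily invariant norms were developed for light-tailed models in [14]. Spectral thresholding of a linear estimate with a known design appears in [15]. We sum over magnitudes by the classical Marcinkiewicz interpolation argument [16]. We know of no earlier result that identifies $s_*$ or the optimal leakage.

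## 3 Preliminaries

Let $d\ge2$ and $1\le r\le d$. We observe
$$y_i=\langle X_i,\Theta^*\rangle+\eta_i,\qquad i=1,\dots,2n,$$
where $\Theta^*\in\mathbb R^{d\times d}$ has rank at most $r$ and arbitrary norm. Let $\mathcal F_i$ be generated by $X_i$ and all earlier observations.

**Assumption 3.1.** Each $X_i$ is drawn independently of the past from a known distribution $\mathcal D$. For all matrices $A$ and all $k\ge1$,
$$\mathbb E\langle X,A\rangle^2\ge\|A\|_F^2,\qquad \big(\mathbb E|\langle X,A\rangle|^k\big)^{1/k}\le Kk\|A\|_F .$$

The sub-Gaussian distributions of [1] satisfy this once the arms are multiplied by a factor of order $d$. To return to that normalization, multiply $\omega$ below by $d$. The assumption also covers the bilinear design $X=d\,xz^\top$ with $x,z$ independent and uniform on the sphere.

Define $\Sigma A=\mathbb E[\langle X,A\rangle X]$ and $W_i=\Sigma^{-1}X_i$. Then $\mathbb E[\langle X_i,A\rangle W_i]=A$. Since $\Sigma\succeq I$, the matrix $W_i$ satisfies the same upper moment bounds as $X_i$.

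**Assumption 3.2.** We have $\mathbb E(\eta_i\mid\mathcal F_i)=0$. For some $\delta\in(0,1)$ and $c>0$, one of the following holds:

- **(M)** $\mathbb E(|\eta_i|^{p}\mid\mathcal F_i)\le c$;
- **(T)** $\mathbb P(|\eta_i|>t\mid\mathcal F_i)\le ct^{-p}$ for all $t>0$.

Condition (M) is the assumption of [1], and it implies (T). The noise law may depend on the arm and the history. For a failure probability $\epsilon\in(0,1)$, put
$$\bar d=d+\lceil\ln(1/\epsilon)\rceil,\qquad \omega=c^{1/p}(\bar d/n)^{\alpha},\qquad \omega_j=\omega\, j^{-1/s_*}.$$

## 4 Methods

### 4.1 Layered Spectral Truncation

Consider $m$ residuals of comparable size. With $c=1$, that size can be as large as $(n/m)^{1/p}$. Their contribution to a linear estimate has a mean of Frobenius norm at most about $b=(m/n)^\alpha$, and a fluctuation of operator norm about $b\sqrt{d/m}$. At most $m/d$ singular values of the mean can exceed the fluctuation, so we keep only that many.

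> **Algorithm 1: LAyered Spectral Truncation (LAST)**
>
> **Input:** the data, $\Sigma$, $\epsilon$, and $\lambda=C_0\sqrt{\bar d/n}$ with $C_0=C_0(K)$.
>
> 1. Compute $\Theta_0\in\arg\min_\Theta \frac1n\sum_{i\le n}|y_i-\langle X_i,\Theta\rangle|+\lambda\|\Theta\|_{\rm nuc}$.
> 2. For $i>n$, set $z_i=y_i-\langle X_i,\Theta_0\rangle$.
> 3. For $\ell\in\mathbb Z$, form the layer $J_\ell=\{i>n:2^\ell<|z_i|\le2^{\ell+1}\}$.
> 4. Return
> $$\widetilde\Theta=\Theta_0+\sum_{\ell}\Big[\frac1n\sum_{i\in J_\ell}z_iW_i\Big]_{\lfloor |J_\ell|/\bar d\rfloor}.$$

The algorithm solves one convex program and computes at most $n/\bar d$ SVDs. It uses none of $r$, $\delta$ and $c$.

**Theorem 4.1.** *Suppose $n\ge Cr\bar d$. There is a constant $C_1$ such that, with probability at least $1-\epsilon$:*

*(a) under (T), $\ \sigma_j(\widetilde\Theta-\Theta^*)\le C_1\omega_j$ for all $j\le d$;*

*(b) under (M), $\ \|\widetilde\Theta-\Theta^*\|_{s_*}\le C_1\omega$.*

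The proof is in Appendix A. The rank enters only through the sample size needed in step 1. In particular, the theorem applies when $\Theta^*$ has full rank.

### 4.2 Known or Unknown Rank

If $r$ is known, let $\widehat\Theta=[\widetilde\Theta]_r$. If $r$ is unknown but $\delta$ and $c$ are known, as in [1], let $\widehat\Theta=[\widetilde\Theta]_{\hat r}$. Here $\hat r$ is the least $k$ for which $\widetilde\Theta-[\widetilde\Theta]_k$ satisfies the bound in Theorem 4.1(a) under (T), or the bound in (b) under (M). The following results hold for either choice and are proved in Appendix B.

**Theorem 4.2.** *On the event of Theorem 4.1:*

*(a) under (T), every unitarily invariant norm $\Phi$ satisfies*
$$\Phi(\widehat\Theta-\Theta^*)\lesssim\Phi\big(\operatorname{diag}(\omega_1,\dots,\omega_r,0,\dots,0)\big);$$

*(b) under (M), $\ \|\widehat\Theta-\Theta^*\|_s\lesssim r^{(1/s-1/s_*)_+}\,\omega$ for every $s\in[1,\infty]$.*

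### 4.3 Subspace Leakage and Regret

Let $\widehat U$ and $\widehat V$ be orthonormal bases of the column and row spaces of $\widehat\Theta$, and let $\widehat U_\perp,\widehat V_\perp$ be orthonormal bases of their complements.

**Theorem 4.3.** *Assume (M) and $\sigma_r(\Theta^*)\ge\kappa>0$. On the event of Theorem 4.1,*
$$S_\perp\lesssim\Psi(\kappa):=\max_{1\le k\le r}\sqrt k\,\min\{\omega_k,\ \omega_k^2/\kappa\}.$$
*For $\kappa\ge\omega$, we have $\Psi(\kappa)=r^{(3\delta-1)_+/(2+2\delta)}\,\omega^2/\kappa$.*

This sharpens Eqn. (6) of [1], which is linear in $r$. Theorem 4.2 also gives a regret bound directly.

**Corollary 4.4.** *Consider the bandit problem of [1] with a given horizon $T$, $\|\Theta^*\|_F\le1$, and (M) with $c=1$. Suppose that all arms satisfy $\|X\|_{s'}\le1$, where $s\ge2$ and $1/s+1/s'=1$. Suppose also that the agent can sample arms which satisfy Assumption 3.1 after scaling by a factor of order $d$. Then an explore-then-commit policy that does not know $r$ has, with probability at least $1-\epsilon$, regret*
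$$R_T\lesssim\bar d\;r^{(1/s-1/s_*)_+}\,T^{\frac{1+\delta}{1+2\delta}}.$$

The rank-agnostic bound in [1, Theorem 4.4] is $\tilde O(dr^{3/2}T^{(1+\delta)/(1+2\delta)}+d^{3/2}r^{1/2}T^{1/(1+\delta)})$. For their arm sets ($s=2$), the corollary replaces $r^{3/2}$ by $r^{\delta/(1+\delta)}$ and removes the second term. For bilinear arms ($s=\infty$), it has no dependence on $r$.

## 5 Lower Bounds

In this section $\epsilon=1/3$, so $\bar d\asymp d$.

**Theorem 5.1.** *Fix any $\mathcal D$ satisfying Assumption 3.1, and let $n\ge rd$. In each case below, every estimator has an instance with i.i.d. observations on which the stated bound holds with probability at least $1/2$.*

*(a) Under (T), for any given unitarily invariant norm $\Phi$,*
$$\Phi(\widehat\Theta-\Theta^*)\gtrsim\Phi\big(\operatorname{diag}(\omega_1,\dots,\omega_r,0,\dots,0)\big).$$

*(b) Under (M), for any given $s\in[1,\infty]$, $\ \|\widehat\Theta-\Theta^*\|_s\gtrsim r^{(1/s-1/s_*)_+}\omega$.*

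*(c) Under (M), with $r\le d/4$ and $\sigma_r(\Theta^*)\ge\kappa$, estimated subspaces of dimension at most $r$ have $S_\perp\gtrsim\Psi(\kappa)$.*

Thus Theorems 4.2 and 4.3 are minimax optimal. Among fixed Schatten norms, the two noise classes have different rates only at $s=s_*$, where (T) costs an extra factor $(\ln 2r)^{1/s_*}$. The proof is in Appendix C.

We next turn to the estimator used in [1]. With $l_\tau$ the Huber loss, it is
$$\widehat\Theta_{\tau,\lambda}\in\arg\min_\Theta\frac1n\sum_{i\le n}l_\tau(y_i-\langle X_i,\Theta\rangle)+\lambda\|\Theta\|_{\rm nuc}.$$

**Theorem 5.2.** *Let $s\ge2$, $d\ge C$, $r\le d/2$ and $n\ge Cd^5$. There is an instance of rank $r$, with a sub-Gaussian design, $\Sigma=I$, and i.i.d. noise satisfying (M) with $c=1$, on which the following holds with probability at least $3/4$. For all $\tau\in(0,\infty]$, all $\lambda\ge0$ and every minimizer,*
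$$\|\widehat\Theta_{\tau,\lambda}-\Theta^*\|_s\ge\tfrac1{200}\,r^{2\alpha/s}(d/n)^\alpha .$$

The ratio to the minimax rate is of order at least $r^{(1-2/s)/s_*}$ for $s\le s_*$ and $r^{2\alpha/s}$ for $s\ge s_*$. This is a positive power of $r$ whenever $2<s<\infty$, even if $\tau$ and $\lambda$ are chosen with knowledge of $\Theta^*$. A small $\tau$ leaves a rank-one bias, while a large $\tau$ admits noise in $r$ directions. The proof is in Appendix D.

## 6 Conclusions

Under infinite variance, the optimal error spectrum in trace regression decays as $j^{-1/s_*}$. This yields the minimax rates in all Schatten norms and for the subspace leakage. Giving each magnitude of residual its own rank attains these rates.

**Limitations:** LAST uses $\Sigma$, which the Huber estimator does not need. This operator is available when the agent chooses the exploration distribution. Our constants are not uniform as $\delta$ approaches $0$ or $1$. Under (M), we determine general unitarily invariant norms only up to a factor $\ln 2r$. The lower bounds concern non-adaptive sampling, and we do not claim that Corollary 4.4 is minimax. We report no experiments.

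# Appendix

## A Analysis of Theorem 4.1

We take $c=1$. This loses no generality, because step 1 is scale equivariant and the proof applies to any grid of thresholds with ratio 2. We write $\mathbb E_{i-1}$ for expectation given the history before $X_i$ is drawn.

### A.1 Preliminaries

**Lemma A.1.** *Let $Y_1,\dots,Y_n$ be adapted $d\times d$ matrices with $\mathbb E_{i-1}|u^\top Y_iv|^k\le k!\,\nu b^k$ for all unit vectors $u,v$ and integers $k\ge2$. For $x\ge d$, with probability at least $1-e^{-x}$,*
$$\Big\|\frac1n\sum_i(Y_i-\mathbb E_{i-1}Y_i)\Big\|_{\rm op}\le Cb\Big(\sqrt{\frac{\nu x}n}+\frac xn\Big).$$

*Proof.* For $0<t<1/b$, the conditional log moment generating function of $u^\top(Y_i-\mathbb E_{i-1}Y_i)v$ is at most $\nu b^2t^2/(1-bt)$. This gives Bernstein's inequality for fixed $u,v$. Apply it with failure probability $e^{-6x}$ and take a union bound over a pair of $1/4$-nets, which contain at most $9^{2d}\le e^{5x}$ pairs. ∎

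**Lemma A.2.** *Let $m$ count the occurrences in a finite adapted sequence of events, and let $\mu$ be the sum of their conditional probabilities. Each of the bounds $m\le2\mu+x$ and $\mu\le2(m+x)$ fails with probability at most $e^{-x}$.*

*Proof.* The partial sums make $e^{m-2\mu}$ and $e^{\mu/2-m}$ supermartingales. Apply Markov's inequality. ∎

**Lemma A.3.** *If $G=B+N$ and $k\ge0$, then*
$$\|[G]_k-B\|_{\rm op}\le\frac{\|B\|_F}{\sqrt{k+1}}+2\|N\|_{\rm op},\qquad \|[G]_k-B\|_F\le2\|B\|_F+\sqrt k\,\|N\|_{\rm op}.$$

*Proof.* The left sides are at most $\sigma_{k+1}(G)+\|N\|_{\rm op}$ and $\|[G]_k\|_F+\|B\|_F$, respectively. Now use $\sigma_j(G)\le\sigma_j(B)+\|N\|_{\rm op}$. ∎

**Lemma A.4.** *If $n\ge Cr\bar d$, then $\|\Theta_0-\Theta^*\|_F\le C$ with probability at least $1-2e^{-\bar d}$.*

*Proof.* By Hölder's inequality, $\mathbb E|\langle X,A\rangle|\ge2a\|A\|_F$ for some $a=a(K)>0$. Put $L=2K^2/a$ and $\phi(x)=|x|-2(|x|-L)_+$. This function is 1-Lipschitz and vanishes at 0. Since $(|x|-L)_+\le x^2/(4L)$, we have $\mathbb E\phi(\langle X,A\rangle)\ge a\|A\|_F$ whenever $\|A\|_F\le1$.

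Let $\mathcal T=\{A:\|A\|_F\le1,\ \lambda\|A\|_{\rm nuc}\le a/4\}$, and define
$$Z=\sup_{A\in\mathcal T}\Big|\frac1n\sum_{i\le n}\phi(\langle X_i,A\rangle)-\mathbb E\phi(\langle X,A\rangle)\Big|.$$
By symmetrization and contraction [17, Lemma 6.3 and Theorem 4.12], each $L_k$ norm of $Z$ is at most four times that of $\sup_{\mathcal T}|\frac1n\sum_i\varepsilon_i\langle X_i,A\rangle|$, where the $\varepsilon_i$ are independent signs. Integrating the tail in Lemma A.1 then gives
$$\|Z\|_{L_{\bar d}}\le\frac a\lambda\,\Big\|\,\big\|\tfrac1n\textstyle\sum_i\varepsilon_iX_i\big\|_{\rm op}\Big\|_{L_{\bar d}}\le\dfrac{C(K)\,a}{C_0}.$$
For large $C_0$, Markov's inequality yields $Z\le a/8$ with probability at least $1-e^{-\bar d}$.

Let $O=\{i\le n:|\eta_i|>t_0\}$ for a large constant $t_0$. By Lemma A.2, $|O|\le an/(16L)$ with probability at least $1-e^{-\bar d}$. Work on these two events, and set
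$$F(A)=\frac1n\sum_{i\le n}|\langle X_i,A\rangle|\,(1-2\cdot\mathbf 1_{i\in O}).$$
The inequality $|x|(1-2\cdot\mathbf 1_{i\in O})\ge\phi(x)-2L\mathbf 1_{i\in O}$ gives $F(A)\ge a\|A\|_F-a/4$ on $\mathcal T$. Dividing a general $A$ by $\max\{\|A\|_F,4\lambda\|A\|_{\rm nuc}/a\}$, we obtain
$$F(A)\ge\tfrac{3a}4\|A\|_F-\lambda\|A\|_{\rm nuc}\qquad\text{for all }A.$$

Take $A=\Theta_0-\Theta^*$. The triangle inequality gives $\frac1n\sum_i(|\eta_i-\langle X_i,A\rangle|-|\eta_i|)\ge F(A)-2t_0$. Optimality of $\Theta_0$ therefore implies
$$\tfrac{3a}4\|A\|_F\le2t_0+\lambda\big(\|A\|_{\rm nuc}+\|\Theta^*\|_{\rm nuc}-\|\Theta^*+A\|_{\rm nuc}\big).$$
Write $A=A'+A''$, where $A''$ is the part orthogonal to both the column and row spaces of $\Theta^*$. Then $A'$ has rank at most $2r$, and $\|\Theta^*+A''\|_{\rm nuc}=\|\Theta^*\|_{\rm nuc}+\|A''\|_{\rm nuc}$. The bracket is thus at most $2\|A'\|_{\rm nuc}\le2\sqrt{2r}\|A\|_F$. For $n\ge Cr\bar d$ we have $2\lambda\sqrt{2r}\le a/4$, and so $\|A\|_F\le4t_0/a$. ∎

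### A.2 Proof of Theorem 4.1

Condition on the first $n$ samples and on the event of Lemma A.4. Put $H=\Theta^*-\Theta_0$. Then $z_i=\eta_i+\langle X_i,H\rangle$ and $\mathbb E_{i-1}z_iW_i=H$. Moreover,
$$\mathbb P(|z_i|>t\mid\mathcal F_i)\le(2/t)^p\big(1+|\langle X_i,H\rangle|^p\big).$$
By Cauchy–Schwarz and Assumption 3.1, for $\|A\|_F\le1$, $t>0$ and integers $k\ge0$,
$$\mathbb E_{i-1}\big[\mathbf 1_{|z_i|>t}\,|\langle W_i,A\rangle|^k\big]\le C_2^{k+1}k!\,t^{-p}.\tag{1}$$

**The largest residuals.** Choose a grid point $\tau_0$ with $e^2C_2n/\bar d\le\tau_0^p\le4e^2C_2n/\bar d$. Then
$$\tau_0^{-\delta}\asymp\tau_0^{\gamma}\sqrt{\bar d/n}\asymp\tau_0\bar d/n\asymp\omega .$$
The probability that at least $\bar d$ residuals exceed $\tau_0$ in magnitude is at most $\binom n{\bar d}(C_2\tau_0^{-p})^{\bar d}\le e^{-\bar d}$. Outside this event, every layer above $\tau_0$ receives rank zero. These layers contribute the error
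$$E_0=-\frac1n\sum_{i>n}\mathbb E_{i-1}\big[z_i\mathbf 1_{|z_i|>\tau_0}W_i\big].$$
Summing (1) with $k=1$ over $t=\tau_0,2\tau_0,\dots$ gives $\|E_0\|_F\lesssim\tau_0^{-\delta}\lesssim\omega$.

**One layer.** For $h\ge1$, let $\tau_h=2^{-h}\tau_0$ and $I_h=\{i>n:\tau_h<|z_i|\le2\tau_h\}$. Define
$$G_h=\frac1n\sum_{i\in I_h}z_iW_i,\qquad B_h=\frac1n\sum_{i>n}\mathbb E_{i-1}[z_i\mathbf 1_{i\in I_h}W_i],\qquad \mu_h=\sum_{i>n}\mathbb E_{i-1}\mathbf 1_{i\in I_h}.$$
Put $k_h=\lfloor|I_h|/\bar d\rfloor$ and $E_h=[G_h]_{k_h}-B_h$. Dominated convergence gives $H=-E_0+\sum_{h\ge1}B_h$. Hence
$$E:=\widetilde\Theta-\Theta^*=\sum_{h\ge0}E_h .$$
By Cauchy–Schwarz and (1) with $k=2$,
$$\|B_h\|_F\lesssim\tau_h\sqrt{\mu_h/n}\;\tau_h^{-p/2}\lesssim\omega2^{-\gamma h}\sqrt{\mu_h/\bar d}.$$

Let $w_h=1+h/\bar d$ and $x=\bar d+h$. Apply Lemma A.1 with $b=C\tau_h$ and $\nu=C\tau_h^{-p}$, as (1) permits, and apply Lemma A.2. With probability at least $1-3e^{-\bar d-h}$,
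$$\|G_h-B_h\|_{\rm op}\lesssim w_h\omega2^{-\gamma h},\qquad k_h\le2\mu_h/\bar d+w_h,\qquad \mu_h/\bar d\le4w_h(k_h+1).$$
All failure probabilities so far sum to at most $5e^{-\bar d}\le\epsilon$. On the remaining event, Lemma A.3 gives
$$\|E_h\|_{\rm op}\lesssim w_h\omega2^{-\gamma h}\quad(h\ge1),\qquad\qquad \|E_h\|_F\lesssim\omega2^{\delta h}v_h\quad(0\le h\le\bar d),\tag{2}$$
where $v_0=1$ and $v_h^2=2^{-ph}(1+\mu_h/\bar d)$. Here we used $\delta+\gamma=p/2$.

Note that $2^{-ph}\mu_h/\bar d\asymp\tau_h^p\mu_h/n$. Under (T), inequality (1) gives $\sup_hv_h\lesssim1$. Under (M),
$$\sum_hv_h^2\lesssim1+\frac1n\sum_{i>n}\mathbb E_{i-1}|z_i|^p\lesssim1 .$$

**Summing the layers.** Let $f_h=\sum_{l=0}^h2^{-\delta(h-l)}v_l$. Then $\sup_hf_h\lesssim1$ under (T). Under (M), Young's convolution inequality gives $\sum_hf_h^2\lesssim1$. By (2), for $0\le h\le\bar d$,
$$\Big\|\sum_{l\le h}E_l\Big\|_F\le C_3\omega2^{\delta h}f_h,\qquad \Big\|\sum_{l>h}E_l\Big\|_{\rm op}\le C_3\omega2^{-\gamma h}.\tag{3}$$
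Thus $\sigma_j(E)\lesssim\omega(2^{\delta h}j^{-1/2}+2^{-\gamma h})$. Taking $h=\lfloor(\log_2j)/p\rfloor$ proves (a).

For (b), let $t_h=2C_3\omega2^{-\gamma h}$, and let $N_h$ be the number of singular values of $E$ above $t_h$. By (3), the matrix $\sum_{l\le h}E_l$ has at least $N_h$ singular values above $t_h/2$. Therefore $N_h\le2^{ph}f_h^2$. Using $\sigma_1(E)\lesssim\omega$ and $\gamma s_*=p$, we conclude that
$$\|E\|_{s_*}^{s_*}\le N_0\,\sigma_1(E)^{s_*}+\sum_{h=1}^{\bar d}N_h\,t_{h-1}^{s_*}+d\,t_{\bar d}^{s_*}\lesssim\omega^{s_*}\Big(1+\sum_hf_h^2\Big)\lesssim\omega^{s_*}.\qquad∎$$

## B Proofs of Theorems 4.2 and 4.3 and Corollary 4.4

**Proof of Theorem 4.2.** Weyl's inequality gives $\sigma_{r+j}(\widetilde\Theta)\le\sigma_j(\widetilde\Theta-\Theta^*)$. So $\widetilde\Theta-[\widetilde\Theta]_r$ satisfies the relevant bound of Theorem 4.1, and $\hat r\le r$. With either choice of rank, $E=\widehat\Theta-\Theta^*$ has rank at most $2r$ and is a difference of two matrices satisfying that bound.

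Under (T), it follows that $\sigma_j(E)\le2C_1\omega_{\lceil j/2\rceil}$. Separating the odd and even indices proves (a). Under (M), we have $\|E\|_{s_*}\le2C_1\omega$, and Hölder's inequality proves (b). ∎

**Proof of Theorem 4.3.** Let $L=\widehat U_\perp^\top\Theta^*\widehat V_\perp$. We have $\widehat U_\perp^\top\Theta^*=-\widehat U_\perp^\top E$ and $\Theta^*\widehat V_\perp=-E\widehat V_\perp$. With $\Theta^+$ the pseudoinverse of $\Theta^*$, this gives
$$L=-\widehat U_\perp^\top E\,\widehat V_\perp=\widehat U_\perp^\top E\,\Theta^+E\,\widehat V_\perp .$$
In particular $S_\perp\le\|E\|_4^2/\kappa$, which settles the case $\kappa\ge\omega$. In general, $\|L\|_{s_*}\lesssim\omega$, and Hölder's inequality for Schatten norms gives $\kappa\|L\|_{s_*/2}\lesssim\omega^2$.

Let $g(w)=\min\{w,w^2/\kappa\}$. It is increasing, and $g(tw)\le t^2g(w)$ for $t\ge1$. Write $\sigma_j(L)=g(w_j)$ for $j\le r$, so that $w_j=\max\{\sigma_j(L),\sqrt{\kappa\sigma_j(L)}\}$. The two norm bounds give $\sum_jw_j^{s_*}\lesssim\omega^{s_*}$.

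If $w_j\le\omega_r$, then $g(w_j)^2\le\Psi^2/r$. Otherwise, take the least $k$ with $\omega_k\le w_j$. Then $w_j\lesssim\omega_k$, and
$$g(w_j)^2\lesssim\Psi^2/k\le\Psi^2(w_j/\omega)^{s_*}.$$
Summing over $j\le r$ gives $\|L\|_F^2\lesssim\Psi^2$. ∎

**Proof of Corollary 4.4.** Explore for $2n$ rounds with $n=\lceil C\bar d\,T^{1/(1+\alpha)}\rceil$, and then act greedily with respect to $\widehat\Theta$. Exploration costs at most $4n$, which suffices if $2n\ge T$. Otherwise $\bar d\le T^{\alpha/(1+\alpha)}$, so $n\ge Cr\bar d$. Undoing the scaling in Theorem 4.2, the greedy rounds cost at most
$$2T\|\widehat\Theta-\Theta^*\|_s\lesssim Td\,r^{(1/s-1/s_*)_+}(\bar d/n)^\alpha\lesssim d\,r^{(1/s-1/s_*)_+}T^{1/(1+\alpha)}.$$
Finally, $1/(1+\alpha)=(1+\delta)/(1+2\delta)$. ∎

## C Analysis of Theorem 5.1

It suffices to construct instances in which $c$ is a constant. Scaling the rewards and $\Theta^*$ then gives every $c$.

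### C.1 Preliminaries

Let $q=1/\alpha$ and $\rho\in(0,1/2]$. We define the *$\rho$-rounding* of a real number $\mu$. Let $j\ge0$ be the least integer with $|\mu|\le2^j\rho$, and put $t_j=(4^j\rho)^{-1/\delta}$. Round $\mu$ at random to a neighbouring point $\xi$ of $t_j\mathbb Z$ so that $\mathbb E\xi=\mu$. Since $\mathbb E|\xi|=|\mu|$, the error $e=\xi-\mu$ satisfies
$$\mathbb Ee=0,\qquad |e|\le t_j,\qquad \mathbb E|e|\le2|\mu|\le2^{1-j}t_j^{-\delta}.\tag{4}$$
In particular, $\mathbb E|e|^p\le2$ for every $\mu$.

**Lemma C.1.** *Let $\Delta$ be a function of a random parameter $G$ independent of the arms, with $\mathbb E\|\Delta\|_F^{2q}\lesssim\rho^{2q}$. Let $\xi_i$ be independent $\rho$-roundings of $\langle X_i,\Delta\rangle$. Then the mutual information satisfies $I(G;(X_i,\xi_i)_{i\le2n})\lesssim n\rho^q$.*

*Proof.* Put $L_j=\lceil2^{(2q-1)j}\rceil$. Then $\mathbb P(\xi\ne0)\le|\mu|/t_j\le L_j\rho^q$ and $|\xi|/t_j\le L_j$. Encode $\xi$ as $0$ if it vanishes, and as $(j,\xi/t_j)$ otherwise. Call the law of this code $P_\mu$.

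Define a reference law by $Q(0)=1-\rho^q$ and $Q(j,v)=\rho^q/(2^{j+2}L_j)$ for integers $0<|v|\le L_j$. Since $2^j\le1+2|\mu|/\rho$,
$$\mathrm{KL}(P_\mu\|Q)\le\ln\frac1{1-\rho^q}+L_j\rho^q\ln(2^{j+2}L_j^2)\lesssim\rho^q(1+|\mu|/\rho)^{2q}.$$
The information is at most $2n\,\mathbb E\,\mathrm{KL}(P_{\langle X,\Delta\rangle}\|Q)$. Assumption 3.1 bounds this by $Cn\rho^q$. ∎

**Lemma C.2.** *There is an absolute constant $u>0$ with the following property. Let $G$ be a standard Gaussian $d'\times k$ matrix with $d'-k\ge d/4$. For every fixed matrix $A$,*
$$\mathbb P\Big(\det\big((G-A)^\top(G-A)\big)\le(ud)^k\Big)\le e^{-8kd}.$$

*Proof.* The determinant is $\prod_iR_i^2$, where $R_i$ is the distance from column $i$ to the span of the earlier columns. Put $m=d'-k$. Given the earlier columns, $R_i$ is at least the norm of a shifted standard Gaussian vector in $\mathbb R^m$. Its density is at most $(2\pi)^{-m/2}$, so conditionally $\mathbb P(R_i^2\le t)\le(et/m)^{m/2}$.

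It follows that $(eR_i^2/m)^{-m/4}$ has conditional mean at most 2. By Markov's inequality, the probability in the lemma is at most $2^k(eud/m)^{mk/4}$. For small $u$, this is at most $2^k(4eu)^{dk/16}\le e^{-8kd}$. ∎

We use Fano's inequality in its continuum form [18]. If each fixed decision succeeds with prior probability at most $\beta$, then a decision based on data with mutual information $I$ succeeds with probability at most $(I+\ln2)/\ln(1/\beta)$. In particular,
$$I\le kd\ \text{ and }\ \beta\le2e^{-8kd}\quad\Longrightarrow\quad\mathbb P(\text{success})\le1/4.\tag{5}$$

### C.2 Proof of Theorem 5.1

We prove each bound under a prior. Averaging then gives a fixed instance. Put $\rho_k=a(kd/n)^\alpha$, where $a\le1/2$ is small enough that Lemma C.1 gives information at most $kd$ in the constructions below. Note that $\rho_k\asymp\sqrt k\,\omega_k$.

**Part (a).** Let $k_0$ be the largest power of two not exceeding $\max\{1,r/2\}$, and let $\mathcal K=\{1,2,4,\dots,k_0\}$. Assign disjoint sets of $k$ columns to the elements $k\in\mathcal K$. This uses $2k_0-1\le r$ columns.

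Let $\Delta_k$ equal $\rho_kG_k/\sqrt{kd}$ on its columns and zero elsewhere, where the $G_k$ are independent standard Gaussian $d\times k$ matrices. Set
$$\Theta^*=\sum_{k\in\mathcal K}\Delta_k,\qquad y=\sum_{k\in\mathcal K}\xi_k,$$
where the $\xi_k$ are independent $\rho_k$-roundings of $\langle X,\Delta_k\rangle$.

We first check (T), conditionally on $X$ and $\Theta^*$. Write $t_{k,j}=(4^j\rho_k)^{-1/\delta}$. For each $j$, these numbers form a geometric progression over $k\in\mathcal K$. Given $t>0$, split $\eta=\eta'+\eta''$, where $\eta'$ collects the rounding errors whose lattice spacing exceeds $t$. By (4) and independence,
$$\mathbb E|\eta'|\le\sum_{j\ge0}2^{1-j}\sum_{k:\,t_{k,j}>t}t_{k,j}^{-\delta}\lesssim t^{-\delta},\qquad \mathbb E(\eta'')^2\le\sum_{j\ge0}2^{1-j}\sum_{k:\,t_{k,j}\le t}t_{k,j}^{1-\delta}\lesssim t^{1-\delta}.$$
The inequalities of Markov and Chebyshev give $\mathbb P(|\eta|>2t)\lesssim t^{-p}$, as required.

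Given the arms, the other roundings are independent of $(G_k,\xi_k)$. By Lemma C.1, the data therefore carry information at most $kd$ about $G_k$. For fixed $A$, Lemma C.2 and the AM–GM inequality give $\|G_k-A\|_{\rm nuc}\ge k\sqrt{ud}$, except with probability $e^{-8kd}$.

Let $E$ be the error of any estimator. The nuclear norm of any $k$ columns of $E$ is at most $\sum_{i\le k}\sigma_i(E)$. So (5) shows that, for each $k\in\mathcal K$, with probability at least $3/4$,
$$\sum_{i\le k}\sigma_i(E)\ge\sqrt{uk}\,\rho_k\gtrsim k\omega_k .\tag{6}$$
Every $j\le r$ has some $k\in\mathcal K$ with $j/4\le k\le j$, and $\Omega_j:=\sum_{i\le j}\omega_i\le2j\omega_j$. Hence, for a constant $a'>0$, each event $\mathcal E_j=\{\sum_{i\le j}\sigma_i(E)\ge a'\Omega_j\}$ has probability at least $3/4$.

Let $\Phi_0=\Phi(\operatorname{diag}(\omega_1,\dots,\omega_r,0,\dots,0))$. By duality of symmetric norms, there are $v_1\ge\dots\ge v_r\ge v_{r+1}=0$ such that $\sum_jv_j\omega_j=\Phi_0$ and $\Phi(A)\ge\sum_jv_j\sigma_j(A)$ for all $A$. Summation by parts gives
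$$\Phi(E)\ge a'\Phi_0\sum_{j\le r}\pi_j\mathbf 1_{\mathcal E_j},\qquad \pi_j=(v_j-v_{j+1})\Omega_j/\Phi_0 .$$
The weights $\pi_j$ are nonnegative and sum to one. The total weight of the failed events has mean at most $1/4$, so it is at most $1/2$ with probability at least $1/2$. This proves (a).

**Part (b).** Use a single $k\in\mathcal K$ in the same construction. Then (M) holds by (4). By (6) and Ky Fan dominance, $\Phi(E)\gtrsim\omega_k\Phi(\operatorname{diag}(I_k,0))$ for every unitarily invariant $\Phi$. For the Schatten-$s$ norm, the right side is $k^{1/s-1/s_*}\omega$. Take $k=1$ if $s\ge s_*$, and $k=k_0\ge r/4$ otherwise. For general $\Phi$, splitting $\Phi_0$ into dyadic blocks shows that the best $k$ gives $\Phi(E)\gtrsim\Phi_0/\ln2r$.

**Part (c).** Let $k$ attain the maximum in $\Psi(\kappa)$. Put $\kappa'=\max\{\kappa,\rho_k/\sqrt k\}$ and $\theta=\rho_k/(\kappa'\sqrt k)\le1$. Let $A,B\in\mathbb R^{(d-r)\times r}$ have independent $N(0,\theta^2/d)$ entries in their first $k$ columns and zeros elsewhere. Define
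$$\Theta^*=\kappa'\begin{pmatrix}I_r\\A\end{pmatrix}\begin{pmatrix}I_r\\B\end{pmatrix}^{\!\top},\qquad \Delta=\Theta^*-\kappa'\operatorname{diag}(I_r,0).$$
Then $\Theta^*$ has rank $r$ and $\sigma_r(\Theta^*)\ge\kappa$. Also,
$$\|\Delta\|_F\le\kappa'(\|A\|_F+\|B\|_F+\|A\|_{\rm op}\|B\|_F),$$
whose $L_{2q}$ norm is $O(\rho_k)$. Let $y$ be the known quantity $\langle X,\Theta^*-\Delta\rangle$ plus a $\rho_k$-rounding of $\langle X,\Delta\rangle$. Then (M) holds, and the information about $(A,B)$ is at most $kd$.

Fix $\widehat U$ and $\widehat V$. Choose a matrix $P$ with $d-2r$ orthonormal columns, orthogonal to $\widehat U$ and to the first $r$ coordinate vectors. Choose $P'$ in the same way for $\widehat V$. Then
$$S_\perp\ge\|P^\top\Theta^*P'\|_F=\frac{\kappa'\theta^2}{d}\|G_1G_2^\top\|_F,$$
where $G_1,G_2$ are standard Gaussian $(d-2r)\times k$ matrices. Lemma C.2 applies because $d-2r-k\ge d/4$. Together with AM–GM, it gives
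$$\|G_1G_2^\top\|_F^2\ge k\big(\det(G_1^\top G_1)\det(G_2^\top G_2)\big)^{1/k}\ge k(ud)^2,$$
except with probability $2e^{-8kd}$. By (5), every estimator has $S_\perp\ge u\sqrt k\,\kappa'\theta^2\gtrsim\Psi(\kappa)$ with probability at least $3/4$. ∎

## D Proof of Theorem 5.2

**The instance.** Put $m=dr^{2/s}\le d^2$, $\pi=m/n$, $b=\pi^\alpha/2$ and $R=b/\pi$. Let the $(1,1)$ entry of $X$ equal 1, and let the other entries be independent and uniform on $[-\sqrt3,\sqrt3]$. Then $\Sigma=I$ and $\|X\|_F\le2d$.

Let $\eta_i=R\zeta_i-b$, where the $\zeta_i$ are independent Bernoulli$(\pi)$ variables. This noise is centered, and $\mathbb E|\eta_i|^p\le\pi R^p+b^p\le1$. Take $\Theta^*=\kappa\operatorname{diag}(I_r,0)$ with $\kappa=10^4db$. (Multiplying each $(X_i,y_i)$ by an independent sign would center the design without changing the estimator.)

Let $O=\{i:\zeta_i=1\}$ and $\Gamma=\frac1m\sum_{i\in O}X_i$. A subscript $Q$ denotes the block formed by the first $r$ rows and the last $d-r$ columns. Let $\widehat\Sigma$ be the empirical version of $\Sigma$. For large $d$, the following hold together with probability at least $3/4$.

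1. $m/2\le|O|\le2m$, by Chebyshev's inequality.
2. $\|\Gamma_Q\|_F^2\ge rd/(8m)$. Given $O$, the entries of $\Gamma_Q$ are independent with variance $|O|/m^2$ and kurtosis at most 3, so Chebyshev's inequality applies again. Consequently, $\|\Gamma_Q\|_s\ge r^{1/s-1/2}\|\Gamma_Q\|_F\ge1/\sqrt8$.
3. $\|\widehat\Sigma-I\|_{\rm op}\le Cd^2/\sqrt n$, since the squared Hilbert–Schmidt norm has mean at most $16d^4/n$.
4. The empirical and true means of $\operatorname{sign}(\langle X,A\rangle+t)$ differ by at most $Cd/\sqrt n$ for all $A$ and $t$. This is the VC inequality for halfspaces, whose VC dimension is at most $d^2+1$.

**Optimality conditions.** Suppose that $E=\widehat\Theta_{\tau,\lambda}-\Theta^*$ satisfies $\|E\|_s\le b/100$ for some $\tau$ and $\lambda$. We derive a contradiction.

Put $\Delta=E+be_1e_1^\top$ and $u_i=\langle X_i,\Delta\rangle$. Then $\Delta_{11}\ge0.99b$, $\|\Delta\|_F\le2\sqrt d\,b$, and $|u_i|\le U:=4d^{3/2}b$. Let $\psi=l_\tau'$, which clips its argument to $[-\tau,\tau]$. Optimality gives
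$$\frac1n\sum_i\psi(R\zeta_i-u_i)X_i=\lambda Z,\qquad \|Z\|_{\rm op}\le1,\qquad \langle Z,\Theta^*+E\rangle=\|\Theta^*+E\|_{\rm nuc}.\tag{7}$$
The last identity implies $\sum_{j\le r}(1-Z_{jj})\le2\|E\|_{\rm nuc}/\kappa\le2\cdot10^{-6}$. Each row of $Z$ has norm at most one, so $Z_{11}\ge1/2$ and $\|Z_Q\|_F\le1/500$.

**The case $\tau\le U$.** We have $\psi(R\zeta_i-u_i)\le-\psi(u_i)+2\tau\zeta_i$. The $(1,1)$ entry of (7) therefore gives
$$\frac1n\sum_i\frac{\psi(u_i)}{\tau}\le\frac{4m}n .$$
If $V$ is uniform on $[-\tau,\tau]$, then $\psi(x)/\tau=\mathbb E\operatorname{sign}(x+V)$. By item 4, the left side is at least $\mathbb P(|Y|\le\Delta_{11})-Cd/\sqrt n$, where $Y=\langle X,\Delta\rangle-\Delta_{11}+V$ for a fresh $X$.

The variable $Y$ is symmetric and log-concave, with variance at most $U^2$. Its density decreases away from zero, so
$$\mathbb P(|Y|\le\Delta_{11})\ge\frac{\Delta_{11}}{2U}\,\mathbb P(|Y|\le2U)\ge\frac{d^{-3/2}}{16}.$$
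These bounds are incompatible when $n\ge Cd^5$.

**The case $\tau>U$.** Put $\theta=\min\{\tau/R,1\}$. Now $\psi(R\zeta_i-u_i)=-u_i+\zeta_i(\theta R+a_i)$ with $|a_i|\le2U$. Since $R/n=b/m$, equation (7) becomes
$$\Delta+\lambda Z=\theta b\,\Gamma+N,\qquad \|N\|_F\le\frac{Cd^{5/2}b}{\sqrt n}+\frac{8mUd}{n}\le\frac b{100}.$$
Its $(1,1)$ entry gives $0.99b+\lambda/2\le2\theta b+0.01b$. Hence $\theta\ge0.49$ and $\lambda\le4b$. On the block $Q$ we have $\Delta_Q=E_Q$, and so
$$\|E\|_s\ge\|E_Q\|_s\ge\frac{0.49\,b}{\sqrt8}-\frac{4b}{500}-\frac b{100}>\frac b{100}.$$
This is again a contradiction. Since $b/100=r^{2\alpha/s}(d/n)^\alpha/200$, the theorem follows. ∎
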